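# Hölder and pseudo metric subregularity in smooth Banach spaces: stability and the exact radius under higher order perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhu proved that, in Asplund spaces, pseudo metric subregularity of order $p$ is stable under $C^{1,p}$ perturbation exactly when the origin lies outside a limit critical set. They left the Hölder case open. We study metric subregularity with respect to an arbitrary gauge, for closed multifunctions from a Banach space with a Lipschitz $C^1$ bump function into any Banach space. We characterize its stability for $p\ge1$ and compute its exact radius for $p>1$. In this setting, Hölder metric subregularity of any order $q\ge p$ is stable if and only if pseudo metric subregularity of order $p$ is, and for $p>1$ the two radii are equal. For $p>1$ this equivalence fails on every non-Asplund domain. For pseudo metric subregularity of order $p$, the radius formula needs only an Asplund domain, and a primal form of the stability criterion holds in all Banach spaces.

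**Keywords** Hölder metric subregularity · Pseudo metric subregularity · Limit critical set · Radius theorem · Stability

**Mathematics Subject Classification** 49J53 · 90C31 · 46B20

## 1 Introduction

Metric subregularity bounds the distance to the solutions of an inclusion by its residual. It underlies error bounds and constraint qualifications, but very small changes of the data can destroy it. Let $X,Y$ be nonzero real Banach spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $(\bar x,\bar y)\in\operatorname{gph}F$. The regularity modulus $\operatorname{reg}(F,\bar x,\bar y)\in[0,+\infty]$ is the supremum of all $\tau>0$ such that
$$\tau\, d(x,F^{-1}(y))\le d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$
Here and below $\sup\emptyset=0$ and $\inf\emptyset=+\infty$. For $q\ge1$, $F$ is *Hölder*, respectively *pseudo*, *metrically subregular of order $q$* at $(\bar x,\bar y)$ if, for some $\tau>0$ and all $x$ near $\bar x$,
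$$\tau\, d(x,F^{-1}(\bar y))^q\le d(\bar y,F(x)),\tag{1.2}$$
respectively
$$\tau\|x-\bar x\|^{q-1}d(x,F^{-1}(\bar y))\le d(\bar y,F(x)).\tag{1.3}$$
The second property is due to Gfrerer [6] and implies the first. For $q=1$ both are metric subregularity.

By a *perturbation* we mean a mapping $f:X\to Y$ that is $C^1$ near $\bar x$ and satisfies $f(\bar x)=0$. For $p\ge 1$ its size is
$$|f|_p:=\limsup_{x\to\bar x,\ x\ne\bar x}\frac{\|\nabla f(x)\|}{\|x-\bar x\|^{p-1}}.$$
The $C^{1,p}$ perturbations of [15] are those with $|f|_p=0$. The limit critical set $CrF(\bar x,\bar y,p)$ consists of all norm limits of pairs $(v_k,t_k^{1-p}u_k^*)\in Y\times X^*$ for which $t_k\downarrow0$ and there are unit vectors $u_k\in X$, $v_k^*\in Y^*$ with
$$(u_k^*,-v_k^*)\in\hat N(\operatorname{gph}F,(\bar x+t_ku_k,\bar y+t_k^pv_k)).$$

**Theorem A** (Zhang and Zhu [15, Theorem 3.2]). *Let $X,Y$ be Asplund spaces and $p\ge1$. The following are equivalent:*

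(i) *$(0,0)\notin CrF(\bar x,\bar y,p)$;*

(ii) *$F+f$ is pseudo metrically subregular of order $p$ at $(\bar x,\bar y)$ whenever $|f|_p$ is small enough;*

(iii) *the same is true whenever $|f|_p=0$.*

The case $p=1$ goes back to Gfrerer [5] and Gfrerer and Outrata [8]. For $p=1$ there are also quantitative results. In finite dimensions, Dontchev, Gfrerer, Kruger and Outrata [2] computed the radius of metric subregularity for $C^1$ perturbations, and estimated it within a factor of two for Lipschitz ones. Gfrerer and Kruger [7] extended these estimates to Asplund spaces and treated further classes of perturbations; see also Zheng and Ng [16]. For higher orders, perturbation results are known for strong subregularity [12] and for directional Hölder regularity [13].

Theorem A does not say how large $|f|_p$ may be, and it does not cover (1.2). In [15, Sect. 5] it is asked whether the stability of (1.2) with $q=p$ is characterized by $(0,0)\notin Cr'F(\bar x,\bar y,p)$. This modified set is obtained by requiring $v_k\ne0$ and dividing $u_k^*$ by $d(\bar x+t_ku_k,F^{-1}(\bar y))^{p-1}$ instead of $t_k^{p-1}$. That particular condition is easily ruled out.

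**Example 1.1.** Let $X=Y=\mathbb R$ and $F\equiv\{0\}$. Then $Cr'F(0,0,p)=\emptyset$. For $f(x)=|x|^{p+1}$ we have $|f|_p=0$, but $F+f$ is not Hölder metrically subregular of order $p$ at $(0,0)$.

The problem is therefore to find the correct condition. We study it for a general class of estimates, close to those of [9, 14, 17].

**Definition 1.1.** A *gauge* is a continuous function $\varphi:(0,\infty)\times[0,\infty)\to[0,\infty)$ that is nondecreasing in its second variable and vanishes exactly when that variable is zero. We call $F$ *$\varphi$-subregular* at $(\bar x,\bar y)$ if, for some $\tau>0$,
$$\tau\varphi\big(\|x-\bar x\|,\tau d(x,F^{-1}(\bar y))\big)\le d(\bar y,F(x))\quad\text{for all }x\ne\bar x\text{ near }\bar x.$$
The *radius* of this property is
$$\operatorname{rad}_{p,\varphi}(F):=\inf\{|f|_p : F+f\text{ is not }\varphi\text{-subregular at }(\bar x,\bar y)\}.$$
Following [15], the property is *stable under $p$-bounded smooth perturbation* if the radius is positive. It is *stable under $C^{1,p}$ perturbation* if $F+f$ has it whenever $|f|_p=0$.

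The gauges $\varphi(t,s)=s^q$ and $\varphi(t,s)=t^{q-1}s$ give (1.2) and (1.3). Our main result (Theorem 3.2) is the formula
$$\operatorname{rad}_{p,\varphi}(F)=\min\{\varrho_p(F),\,w_{p,\varphi}(F)\}\qquad(p>1).$$
It holds for every gauge if $X$ has a Lipschitz $C^1$ bump function, and for the gauges $t^{q-1}s$ if $X$ is Asplund. The space $Y$ is arbitrary. The number $w_{p,\varphi}(F)$ is the limiting width of the horn-shaped sets on which $F$ is regular with gauge $\varphi$. The number $\varrho_p(F)$ does not depend on the gauge, and in finite dimensions
$$\varrho_p(F)=\inf\big\{\max\{p\|v\|,\|u^*\|\} : (v,u^*)\in CrF(\bar x,\bar y,p)\big\}.\tag{1.4}$$
For (1.2) and (1.3) with $q\ge p$, the minimum equals $\varrho_p(F)$. When $X$ has such a bump and $Y$ is Asplund, it follows that the stability of Hölder metric subregularity of order $p$ is characterized by condition (i) of Theorem A itself.

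Several ideas used below come from earlier work. For smooth maps between Euclidean spaces and integer $p$, the inequality $\varrho_p(F)>0$ is Kuo's condition for $v$-sufficiency of jets [10], and horn neighbourhoods come from that theory. Regularity on a horn is a variant of Gfrerer's directional pseudo-regularity [6]. Perturbations built as series from linear functionals appear in [5, 15], and values and derivatives are prescribed separately in [2]. We also use the lower semicontinuous hull of the residual, as in [13].

Section 2 collects the tools. Section 3 proves the radius formula and a stability criterion that contains Theorem A. Section 4 applies them to (1.2) and (1.3), and shows that an assumption on $X$ is needed in the Hölder case.

## 2 Notations and preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $\hat N$ and $\hat\partial$ for the Fréchet normal cone and subdifferential [11]. For $(x,y)\in\operatorname{gph}F$ put
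$$m^*(x,y):=\inf\{\|u^*\| : (u^*,-v^*)\in\hat N(\operatorname{gph}F,(x,y)),\ \|v^*\|=1\}.$$

A *bump* is a nonzero real function with bounded support. We call $X$ *smooth* if it has a Lipschitz $C^1$ bump. Spaces with an equivalent Fréchet differentiable norm are smooth; these include all reflexive spaces and all spaces with separable dual. Smooth spaces are Asplund. See [1] for these facts.

**Lemma 2.1.** *Let $(x,y)\in\operatorname{gph}F$.*

(i) ([3, Theorem 3.3]) *If $f$ is $C^1$ near $x$, then $\operatorname{reg}(F+f,x,y+f(x))\ge\operatorname{reg}(F,x,y)-\|\nabla f(x)\|$.*

(ii) ([11, Theorem 4.5]; see also [7, (14)]) *If $X,Y$ are Asplund, then $\operatorname{reg}(F,\cdot,\cdot)$ is the lower semicontinuous hull of $m^*$ on $\operatorname{gph}F$.*

**Lemma 2.2** (Ekeland [4]). *Let $M$ be a complete metric space, let $\xi:M\to[0,+\infty]$ be lower semicontinuous and finite at $x$, and let $\lambda>0$. There is $\hat x\in M$ with $\xi(\hat x)+\lambda d(\hat x,x)\le\xi(x)$ and*
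$$\xi(u)\ge\xi(\hat x)-\lambda d(u,\hat x)\quad\forall u\in M.\tag{2.1}$$

The next lemma is a special case of the fuzzy sum rule [11, Theorem 2.33].

**Lemma 2.3.** *Let $X$ be Asplund, let $\xi:X\to[0,+\infty]$ be lower semicontinuous and finite at $\hat x$, and let (2.1) hold with $M=X$. For each $\varepsilon>0$ there are $x_0\in B(\hat x,\varepsilon)$ and $u^*\in\hat\partial\xi(x_0)$ with $|\xi(x_0)-\xi(\hat x)|<\varepsilon$ and $\|u^*\|<\lambda+\varepsilon$.*

The last tool is standard (cf. [1, Chap. VIII]). We prove it because we need the global bound on the derivative.

**Lemma 2.4.** *Let $X$ be smooth, $u^*\in\hat\partial\xi(x_0)$ and $\|u^*\|<\lambda$. There is a $C^1$ function $\ell:X\to\mathbb R$ with $\ell(x_0)=0$, $\sup_X\|\nabla\ell\|<\lambda$, and $\xi\ge\xi(x_0)+\ell$ near $x_0$.*

*Proof.* Translate and rescale a bump and compose it with a real function. This gives $N\in\mathbb N$ and a $C^1$ function $b:X\to[0,1]$, with some Lipschitz constant $L$, such that $b=0$ on $B(0,2^{-N})$ and $b=1$ outside $B(0,1/2)$. The numbers
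$$\varepsilon_n:=\sup_{0<\|v\|\le2^{-n}}\frac{\max\{0,\ \xi(x_0)+\langle u^*,v\rangle-\xi(x_0+v)\}}{\|v\|}$$
decrease to zero. Choose $n_0$ with $\|u^*\|+NL\varepsilon_{n_0}<\lambda$ and put $\beta(v):=\sum_{n\ge n_0}\varepsilon_n2^{-n}b(2^nv)$.

At each point at most $N$ terms have nonzero derivative. Hence the series and its derivative converge uniformly, $\beta$ is $C^1$, and $\|\nabla\beta\|\le NL\varepsilon_{n_0}$. Also $\beta(0)=0$, and $\beta(v)\ge\varepsilon_n\|v\|$ if $2^{-n-1}\le\|v\|\le2^{-n}$ and $n\ge n_0$. Take $\ell(x_0+v):=\langle u^*,v\rangle-\beta(v)$. □

## 3 The radius and the stability of gauge subregularity under smooth perturbation

From now on $(\bar x,\bar y)=(0,0)$, which is no loss of generality, and all subregularity properties refer to this point. Unless more is stated, $X,Y$ are arbitrary Banach spaces, $F$ is closed and $p\ge1$. All our notions are local, so we regard $F+f$ as closed by restricting it to a small closed ball around $0$. If $|f|_p<c$, then near $0$
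$$\|\nabla f(x)\|\le c\|x\|^{p-1}\quad\text{and}\quad p\|f(x)\|\le c\|x\|^p.\tag{3.1}$$

Define
$$\varrho_p(F):=\liminf_{\substack{(x,y)\to(0,0)\\ y\in F(x),\ x\ne0}}\max\left\{\frac{p\|y\|}{\|x\|^p},\ \frac{\operatorname{reg}(F,x,y)}{\|x\|^{p-1}}\right\}.\tag{3.2}$$
For $c\ge0$ and $\delta>0$, we use the horn and the truncated distance
$$H(c,\delta):=\{(x,y) : 0<\|x\|<\delta,\ p\|y\|\le c\|x\|^p\},\qquad D(x,y):=d(x,F^{-1}(y)\cup\{0\}).$$
Note that $D(\cdot,y)$ is $1$-Lipschitz and $D(x,y)\le\|x\|$. Let $w_{p,\varphi}(F)$ be the supremum of all $c\ge0$ for which there are $\tau,\delta>0$ with
$$\tau\varphi(\|x\|,\tau D(x,y))\le d(y,F(x))\quad\forall(x,y)\in H(c,\delta).\tag{3.3}$$
We abbreviate these two constants to $\varrho$ and $w$.

**Proposition 3.1.** *If $X,Y$ are Asplund, then $\operatorname{reg}(F,x,y)$ may be replaced by $m^*(x,y)$ in (3.2), and $\varrho>0$ if and only if $(0,0)\notin CrF(0,0,p)$. If $X,Y$ are finite dimensional, then (1.4) holds.*

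*Proof.* The first claim follows from Lemma 2.1(ii), since the other quantities in (3.2) are continuous for $x\ne0$. Now write $x=tu$ and $y=t^pv$ with $t=\|x\|$. Then $\varrho$ is the infimum of $\liminf_k\max\{p\|v_k\|,t_k^{1-p}\|u_k^*\|\}$ over all sequences as in the definition of $CrF(0,0,p)$, convergent or not. This gives the second claim and, by compactness, the third. □

We first prove that perturbations smaller than $\min\{\varrho,w\}$ preserve $\varphi$-subregularity.

**Lemma 3.1.** *Let $y_0\in F(x)$, $z\in Y$, $r>0$ and $\theta>1$. Let $\psi\in C^1[0,r]$ satisfy $\psi(0)=0$, $\psi'>0$ on $[0,r)$ and $\|y_0-z\|<\psi(r)$. Suppose that $\operatorname{reg}(F,u,y)\ge\theta\psi'(\|u-x\|)$ for all $(u,y)\in\operatorname{gph}F$ with*
$$\|u-x\|<r,\qquad\|y-z\|+\psi(\|u-x\|)\le\|y_0-z\|.\tag{3.4}$$
*Then $d(x,F^{-1}(z))<r$.*

*Proof.* Let $r_0\in[0,r)$ satisfy $\psi(r_0)=\|y_0-z\|$, and put $m:=\min_{[0,r_0]}\psi'>0$. Choose $\theta'\in(1,\theta)$ and $\varepsilon>0$ with $(1+\varepsilon)/\theta'+\varepsilon<1$. Give $\operatorname{gph}F\cap(B[x,r]\times Y)$ the complete metric $m\|u-u'\|+\|y-y'\|$.

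Apply Lemma 2.2 to $(u,y)\mapsto\|y-z\|+\psi(\|u-x\|)$, starting from $(x,y_0)$, with $\lambda=\varepsilon$. The resulting point $(\hat u,\hat y)$ has $s:=\|\hat u-x\|\le r_0$ and satisfies (3.4). It suffices to show that $\hat y=z$.

If not, let $y_h:=\hat y+h(z-\hat y)/\|z-\hat y\|$ for small $h>0$. Regularity at $(\hat u,\hat y)$ gives $u_h\in F^{-1}(y_h)$ with $\|u_h-\hat u\|\le h/(\theta'\psi'(s))$. Testing (2.1) at $(u_h,y_h)$ yields
$$h\le(\psi'(s)+o(1)+\varepsilon m)\|u_h-\hat u\|+\varepsilon h\le\Big(\frac{1+\varepsilon}{\theta'}+\varepsilon+o(1)\Big)h\quad(h\downarrow0),$$
a contradiction. □

**Lemma 3.2.** *If $0\le c<\kappa<\varrho$, there is $\delta>0$ such that*
$$\frac{\kappa-c}{p}\|x\|^{p-1}D(x,z)\le d(z,F(x))\quad\forall(x,z)\in H(c,\delta).$$

*Proof.* Choose $\theta>1$ with $\theta\kappa<\varrho$. By (3.2) there is $\delta>0$ such that $\operatorname{reg}(F,u,y)\ge\theta\kappa\|u\|^{p-1}$ on $\operatorname{gph}F\cap H(\kappa,2\delta)$. Let $(x,z)\in H(c,\delta)$, $t:=\|x\|$ and $D:=D(x,z)\le t$. Suppose that some $y_0\in F(x)$ has $p\|y_0-z\|<(\kappa-c)t^{p-1}D$.

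Put $\psi(s):=\frac\kappa p(t^p-(t-s)^p)$ on $[0,t]$. Since $\psi(s)\ge\frac\kappa pt^{p-1}s$, we have $\|y_0-z\|<\psi(D)$. If $(u,y)\in\operatorname{gph}F$ satisfies (3.4) with $r=D$, and $s:=\|u-x\|$, then
$$p\|y\|\le p\|z\|+p\|y_0-z\|-p\psi(s)\le\kappa(t-s)^p\le\kappa\|u\|^p.$$
Thus $(u,y)\in H(\kappa,2\delta)$, and $\operatorname{reg}(F,u,y)\ge\theta\kappa(t-s)^{p-1}=\theta\psi'(s)$. Lemma 3.1 gives $d(x,F^{-1}(z))<D$, which is impossible. □

**Theorem 3.1.** *Let $f$ be a perturbation with $|f|_p<\varrho$.*

(i) *$F+f$ is pseudo metrically subregular of order $p$, with every positive constant $\tau<(\varrho-|f|_p)/p$.*

(ii) *If also $|f|_p<w$, then $F+f$ is $\varphi$-subregular.*

*Proof.* (i) Let $c>|f|_p$. By (3.1) and Lemma 2.1(i), passing from $(F,y)$ to $(F+f,y+f(x))$ lowers each entry of the maximum in (3.2) by at most $c$ for $x$ near $0$. Hence $\varrho_p(F+f)\ge\varrho-|f|_p$. Apply Lemma 3.2 to $F+f$ on the horn of width zero.

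(ii) Fix $c\in(|f|_p,w)$. Let $S:=(F+f)^{-1}(0)$, and let $\alpha>0$ be a constant given by (i). For $x\ne0$ near $0$ put $t:=\|x\|$ and $D:=D(x,-f(x))$.

If $D\ge t/2$, then $d(x,S)\le t\le2D$. If $D<t/2$, every $u\in F^{-1}(-f(x))\cap B(x,t/2)$ satisfies
$$\alpha(t/2)^{p-1}d(u,S)\le d(0,(F+f)(u))\le\|f(u)-f(x)\|\le c(3t/2)^{p-1}\|u-x\|.$$
In both cases $d(x,S)\le MD$, where $M:=2+3^{p-1}c/\alpha$. By (3.1), inequality (3.3) applies to $(x,-f(x))$. Therefore
$$\tau\varphi\big(t,\tau M^{-1}d(x,S)\big)\le\tau\varphi(t,\tau D)\le d(0,(F+f)(x)).\qquad\square$$

The constant in (i) is sharp for $p>1$. Take $F(x)=\{|x|^p\}$ on $\mathbb R$, for which $\varrho=p$, and $f(x)=-c|x|^p/p$ with $0\le c<p$.

We now construct perturbations that destroy $\varphi$-subregularity. For $y_0\in Y$, let $\xi_{y_0}$ be the lower semicontinuous hull of $u\mapsto d(y_0,F(u))$. Since $F$ is closed, the zero set of $\xi_{y_0}$ is $F^{-1}(y_0)$.

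**Lemma 3.3.** *Let $(x,y)\in\operatorname{gph}F$ and $\operatorname{reg}(F,x,y)<\lambda<\infty$.*

(i) *There are triples $(x',y_0,r)$ arbitrarily close to $(x,y,0)$ such that $0<r\le d(x',F^{-1}(y_0))$ and $d(y_0,F(x'))<\lambda r$.*

(ii) *For each $\varepsilon>0$ there are $\hat x\in B(x,\varepsilon)$ and $y_0\in B(y,\varepsilon)$ such that $\xi=\xi_{y_0}$ satisfies $0<\xi(\hat x)<\varepsilon$ and (2.1) on $X$.*

*Proof.* (i) There are $(x_n,y_n)\to(x,y)$ with $d(y_n,F(x_n))<\lambda d_n$, where $d_n:=d(x_n,F^{-1}(y_n))$. If $\liminf d_n=0$, use $(x_n,y_n,d_n)$ along a subsequence. Otherwise $\liminf d(x,F^{-1}(y_n))>0$ while $d(y_n,F(x))\to0$. In that case use $(x,y_n,r)$ with $r$ small and $n$ large.

(ii) Apply Lemma 2.2 to $\xi_{y_0}$ at the point $x'$ from (i). Then $\xi(\hat x)+\lambda\|\hat x-x'\|<\lambda r$. In particular $\hat x\notin F^{-1}(y_0)$, so $\xi(\hat x)>0$. □

For $c,t>0$, a *$(c,t)$-block* is a $C^1$ mapping $g:X\to Y$ that vanishes near $0$ and satisfies
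$$\|g(u)\|\le ct^p,\qquad\|\nabla g(u)\|\le c\min\{\|u\|,t\}^{p-1}\quad\forall u\ne0.$$
The next lemma prescribes both the value and the local variation of a block. The two tasks are carried out in disjoint regions. This is why a maximum, and not a sum, appears in (3.2).

**Lemma 3.4.** *Let $t=\|x_0\|>0$ and $0\le pa<ct^p$. Let $\ell:X\to\mathbb R$ be $C^1$ with $\ell(x_0)=0$ and $L:=\sup_X\|\nabla\ell\|<ct^{p-1}$. There are functions $h_1,h_2:X\to\mathbb R$, with $h_1=1$ and $h_2=\ell$ near $x_0$, such that $h_1y+h_2z$ is a $(c,t)$-block whenever $\|y\|\le a$ and $\|z\|\le1$.*

*Proof.* Take $e^*\in X^*$ with $\|e^*\|=1$ and $\langle e^*,x_0\rangle=t$. Choose $0<t'<t''<t$ such that $a<\int_{t'}^{t''}cs^{p-1}ds$ and $L<c(t'')^{p-1}$. We need three real functions:

- a continuous $\omega\ge0$, supported in $[t',t'']$, with $\int\omega=1$ and $a\omega(s)\le cs^{p-1}$ on $[t',t'']$;
- a $C^1$ function $\zeta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,t'']$ and to $1$ on $[(t''+t)/2,\infty)$;
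- a $C^1$ function $\vartheta$ with $\vartheta(s)=s$ near $0$, $|\vartheta'|\le1$ and $|\vartheta|\le\varepsilon$.

Here $\varepsilon>0$ is so small that $a+\varepsilon\le ct^p$ and $L+\varepsilon\|\zeta'\|_\infty\le c(t'')^{p-1}$. Put
$$h_1(u):=\int_{-\infty}^{\langle e^*,u\rangle}\omega(s)\,ds,\qquad h_2(u):=\zeta(\langle e^*,u\rangle)\,\vartheta(\ell(u)).$$
Then $h_1=1$ and $h_2=\ell$ near $x_0$. The mapping $g=h_1y+h_2z$ is $C^1$, vanishes on $B(0,t')$ and is bounded by $a+\varepsilon$.

If $\langle e^*,u\rangle\le t''$, then $\nabla h_2(u)=0$ and $\|\nabla g(u)\|\le a\omega(\langle e^*,u\rangle)$. If $\langle e^*,u\rangle>t''$, then $\nabla h_1(u)=0$ and $\|\nabla g(u)\|\le c(t'')^{p-1}$. In each case the bound is at most $c\min\{\|u\|,t\}^{p-1}$. □

When sharp constants are not needed, a simpler block suffices. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, and let $C:=4^{p-1}\|\chi'\|_\infty\ge1$. With $x_0,t,e^*$ as above, the mapping
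$$g(u):=\chi(\langle e^*,u\rangle/t)\,y,\qquad\text{where }C\|y\|\le ct^p,\tag{3.5}$$
is a $(c,t)$-block equal to $y$ on $B(x_0,t/2)$. We call it a *standard* $(c,t)$-block.

We shall use three alternative hypotheses.

- **(H1)** $X$ is smooth, and $\varphi$ is any gauge.
- **(H2)** $X$ is Asplund, and $\varphi(t,s)=\varphi(t,1)s$ for all $t,s$.
- **(H3)** $X$ is any Banach space, and there is $\mu>0$ with $\varphi(t,s)\ge\mu t^{p-1}s$ for $0<s\le t\le1$.

**Lemma 3.5.** *Let $c>0$, and assume one of the following:*

(a) *$\varrho<c$, and (H1) or (H2) holds;*

(b) *$w<\min\{c,\varrho\}$;*

(c) *$\varrho=0$, and (H3) holds.*

*Then for all $\tau,\delta\in(0,1]$ there are $t\in(0,\delta)$, a $(c,t)$-block $g$, a ball $B(x_1,r)\subset B(0,\delta)\setminus\{0\}$ and $\sigma>0$ such that*
$$d(g(u),F(u))\ge2\sigma\quad\forall u\in B(x_1,r),\tag{3.6}$$
$$d(g(x_1),F(x_1))+\sigma<\tau\varphi(\|x_1\|,\tau r).\tag{3.7}$$
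*The block can be taken standard in case (c), and in case (b) if $w=0$.*

*Proof.* **(a)** Choose $(x,y)\in\operatorname{gph}F$ and $\lambda$ with
$$0<\|x\|<\delta/2,\qquad p\|y\|<c\|x\|^p,\qquad\operatorname{reg}(F,x,y)<\lambda<c\|x\|^{p-1}.$$
Apply Lemma 3.3(ii) and then Lemma 2.3, with small tolerances. We obtain $y_0$, $\xi=\xi_{y_0}$, $x_0$ and $u^*\in\hat\partial\xi(x_0)$ such that
$$t:=\|x_0\|\in(0,\delta/2),\quad\xi(x_0)>0,\quad a:=\|y_0\|+\xi(x_0)<ct^p/p,\quad\|u^*\|<ct^{p-1}.$$
Under (H1), take $\ell$ from Lemma 2.4 with $\sup\|\nabla\ell\|<ct^{p-1}$. Under (H2), take $\ell:=\langle u^*,\cdot-x_0\rangle$. Put
$$E(r):=\sup_{u\in B(x_0,2r)}\big(\xi(x_0)+\ell(u)-\xi(u)\big)\ge0.$$
In the first case $E(r)=0$ for small $r$, and in the second $E(r)=o(r)$. In both cases $E(r)/\varphi(t,\tau r)\to0$ as $r\downarrow0$.

Let $h_1,h_2$ be given by Lemma 3.4. Fix $r\in(0,t/2)$ so small that $h_1=1$, $h_2=\ell$ and $|\ell|<\xi(x_0)/2$ on $B(x_0,2r)$, and that some $\sigma>0$ satisfies
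$$E(r)+5\sigma<\min\{\xi(x_0)/2,\ \tau\varphi(t,\tau r)\}.$$
By the definition of $\xi$ and the continuity of $\ell$ and $\varphi$, there is $(x_1,y_1)\in\operatorname{gph}F$ with $\|x_1-x_0\|<r$ and
$$\big|\|y_1-y_0\|-\xi(x_0)\big|<\sigma,\qquad|\ell(x_1)|<\sigma,\qquad E(r)+5\sigma<\tau\varphi(\|x_1\|,\tau r).$$
In particular $y_1\ne y_0$. Set
$$z:=\frac{y_1-y_0}{\|y_1-y_0\|},\qquad m:=\xi(x_0)-E(r)-2\sigma,\qquad g:=h_1\,(y_0+mz)+h_2\,z.$$
Since $\|y_0+mz\|\le a$, the mapping $g$ is a $(c,t)$-block. On $B(x_0,2r)\supset B(x_1,r)$ we have $g=y_0+(m+\ell)z$ and $m+\ell>0$. Hence, on this ball,
$$d(g(u),F(u))\ge d(y_0,F(u))-m-\ell(u)\ge\xi(u)-m-\ell(u)\ge2\sigma.$$
This is (3.6). Finally,
$$\|g(x_1)-y_1\|=\big|m+\ell(x_1)-\|y_1-y_0\|\big|<E(r)+4\sigma,$$
which gives (3.7).

**(b)** Choose $w<c'<c''<\min\{c,\varrho\}$. By Lemma 3.2 there are $\alpha>0$ and $\delta_0\in(0,\delta/2)$ with
$$\alpha\|u\|^{p-1}D(u,y)\le d(y,F(u))\quad\forall(u,y)\in H(c'',2\delta_0).$$
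Take $\eta\in(0,1/2)$ with $c'\le c''(1-\eta)^p$ and $c\eta<2^{-p}\alpha$. Since $c'>w$, inequality (3.3) with constant $\eta\tau$ fails at some $(x_1,y_1)\in H(c',\delta_0)$. Put $t:=\|x_1\|$, $D:=D(x_1,y_1)$ and $r:=\eta D$. Then $0<r\le\eta t$ and
$$d(y_1,F(x_1))<\tau\varphi(t,\tau r).$$

Lemma 3.4 with $\ell=0$ provides a $(c,t)$-block $g$ with $g(x_1)=y_1$. If $w=0$, we may arrange that $Cc'\le c$ and use (3.5) instead. For $u\in B(x_1,r)$ we have $(u,y_1)\in H(c'',2\delta_0)$, $\|u\|\ge t/2$ and $D(u,y_1)\ge D/2$. As $g$ is $ct^{p-1}$-Lipschitz,
$$d(g(u),F(u))\ge d(y_1,F(u))-ct^{p-1}r\ge(2^{-p}\alpha-c\eta)t^{p-1}D>0.$$
So (3.6) and (3.7) hold for small $\sigma$.

**(c)** Choose $(x,y)\in\operatorname{gph}F$ and $\lambda$ with
$$0<\|x\|<\delta/2,\qquad C\|y\|<c\|x\|^p,\qquad\operatorname{reg}(F,x,y)<\lambda<\mu\tau^2\|x\|^{p-1}/8.$$
Take $\hat x,y_0,\xi$ from Lemma 3.3(ii), and put $\sigma:=\xi(\hat x)/4$ and $r:=\sigma/\lambda$. Pick $x_1\in B(\hat x,r)$ with $d(y_0,F(x_1))<7\sigma$, and let $t:=\|x_1\|$. If $\varepsilon$ in Lemma 3.3(ii) is small enough, then
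$$2r<t<\delta/2,\qquad C\|y_0\|\le ct^p,\qquad8\lambda\le\mu\tau^2t^{p-1}.$$
Let $g$ be a standard $(c,t)$-block equal to $y_0$ on $B(x_1,t/2)$. For $u\in B(x_1,r)$, (2.1) gives $d(g(u),F(u))\ge4\sigma-2\lambda r=2\sigma$. Also
$$d(g(x_1),F(x_1))+\sigma<8\lambda r\le\mu\tau^2t^{p-1}r\le\tau\varphi(t,\tau r).\qquad\square$$

**Lemma 3.6.** *Let $c_0\in[0,\infty)$, and assume that $p>1$ or $c_0=0$. Suppose that, for every $c>c_0$ and all $\tau,\delta\in(0,1]$, there are objects as in Lemma 3.5 satisfying (3.6) and (3.7). Then there is a perturbation $f\in C^1(X,Y)$ with $|f|_p\le c_0$ such that $F+f$ is not $\varphi$-subregular. If $c_0=0$ and the blocks are standard, $f$ can be taken of class $C^{\lfloor p\rfloor}$.*

*Proof.* Let $c_k:=c_0+2^{-k}$ for $k\ge1$, and $\delta_1:=1$. Given $\delta_k$, take $t_k,g_k,x_k,r_k,\sigma_k$ corresponding to $(c,\tau,\delta)=(c_k,1/k,\delta_k)$. Choose $\nu_k\in(0,t_k]$ with $g_k=0$ on $B(0,\nu_k)$, and put
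$$\delta_{k+1}:=\min\{2^{-k}\nu_k,\ \sigma_k/(2c_1)\}.$$
Then $\nu_k\downarrow0$ and $t_{k+1}\le t_k/2$. Under either assumption $\sum_kc_kt_k^{p-1}<\infty$. Hence $f:=-\sum_kg_k$ is $C^1$ on $X$, and $f(0)=0$.

We first estimate $|f|_p$. Let $\nu_k\le\|u\|<\nu_{k-1}$, so that $g_1,\dots,g_{k-1}$ vanish near $u$. If $c_0=0$, then $\|\nabla f(u)\|\le2^{1-k}\|u\|^{p-1}$. If $p>1$, we use $t_j\le2^{1-j}\nu_k\le2^{1-j}\|u\|$ for $j>k$ and obtain
$$\frac{\|\nabla f(u)\|}{\|u\|^{p-1}}\le c_k+c_1\sum_{j>k}2^{(1-j)(p-1)}.$$
Letting $k\to\infty$ gives $|f|_p\le c_0$ in both cases.

On $B(x_k,r_k)\subset B(0,\delta_k)$ the blocks $g_1,\dots,g_{k-1}$ vanish. So on this ball
$$\|f+g_k\|\le c_1\sum_{j>k}t_j^p\le2c_1t_{k+1}\le\sigma_k.$$
By (3.6), the ball does not meet $S:=(F+f)^{-1}(0)$, so $d(x_k,S)\ge r_k$. By (3.7),
$$d(0,(F+f)(x_k))<\tfrac1k\,\varphi\big(\|x_k\|,\tfrac1kd(x_k,S)\big).$$
Since $0\ne x_k\to0$, the multifunction $F+f$ is not $\varphi$-subregular.

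If $c_0=0$ and the blocks are standard, then $\|\nabla^jg_k\|\le\|\chi^{(j)}\|_\infty2^{-k}t_k^{p-j}$. These bounds are summable in $k$ for every $j\le p$. □

We can now prove the two main results.

**Theorem 3.2** (exact radius). *Let $p>1$, and assume (H1) or (H2). Then*
$$\operatorname{rad}_{p,\varphi}(F)=\min\{\varrho_p(F),w_{p,\varphi}(F)\}.$$
*If this number is finite, the infimum defining the radius is attained.*

*Proof.* Put $c_0:=\min\{\varrho,w\}$. Theorem 3.1(ii) gives $\operatorname{rad}_{p,\varphi}(F)\ge c_0$. Suppose that $c_0<\infty$, and let $c>c_0$. Lemma 3.5(a) applies if $\varrho\le w$, and Lemma 3.5(b) applies if $w<\varrho$. Lemma 3.6 therefore gives a perturbation with $|f|_p\le c_0$ that destroys $\varphi$-subregularity. □

**Theorem 3.3** (stability). *Let $p\ge1$, and assume (H1), (H2) or (H3). The following are equivalent:*

(i) *$\varrho_p(F)>0$ and $w_{p,\varphi}(F)>0$;*

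(ii) *$\varphi$-subregularity of $F$ is stable under $p$-bounded smooth perturbation;*

(iii) *$\varphi$-subregularity of $F$ is stable under $C^{1,p}$ perturbation.*

*Under (H3) they are also equivalent to:*

(iv) *$F+f$ is $\varphi$-subregular for every perturbation $f\in C^{\lfloor p\rfloor}(X,Y)$ with $|f|_p=0$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is immediate. Suppose that (i) fails. If $\varrho=0$, case (a) or (c) of Lemma 3.5 applies for every $c>0$. If $\varrho>0$, then $w=0$ and case (b) applies for every $c>0$. Under (H3) the blocks can be taken standard in both situations. Lemma 3.6 with $c_0=0$ shows that (iii) fails, and that (iv) fails under (H3). □

**Remark 3.1.** Suppose that $\varphi(t,s)\le Mt^{p-1}s$ for some $M$ and all $0<s\le t\le1$. Then Lemma 3.2 gives $w\ge\varrho$, so only $\varrho$ matters in Theorems 3.2 and 3.3.

The gauge $t^{p-1}s$ satisfies both this bound and (H3). Thus Theorem 3.3 extends Theorem A to all Banach spaces, with $\varrho_p(F)>0$ as the criterion. By Proposition 3.1, this is condition (i) of Theorem A when $X,Y$ are Asplund. For integer $p$, statement (iv) shows that it suffices to test $C^p$ perturbations whose derivatives up to order $p$ vanish at $0$.

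Neither term of the minimum can be omitted in general.

**Example 3.1.** Let $X=Y=\mathbb R$, $p=2$ and $t_k=4^{-k}$. Let $\operatorname{gph}F$ be the complement of the union of the open rhombi
$$R_k:=\{(x,y) : 3t_k|x-t_k|+|y-t_k^2|<3t_k^3\},\qquad k\ge1.$$
On $R_k$ we have $d(y,F(x))=3t_kD(x,y)$ and $0<D(x,y)\le t_k^2$. The regularity modulus equals $3t_k$ on the boundary of $R_k$, and $+\infty$ at the other points of the graph with $x\ne0$. Moreover $2|y|/x^2\to2$ uniformly on $\overline{R_k}$. Hence $\varrho=3$.

For $\varphi(t,s)=s$ we get $w=2$, and for $\varphi(t,s)=s^2$ we get $w=+\infty$. So the radius of metric subregularity is $2$, while the radius of Hölder metric subregularity of order two is $3$.

## 4 Hölder and pseudo metric subregularity

We begin with the Hölder case, which was left open in [15].

**Theorem 4.1.** *Let $X$ be smooth, $Y$ a Banach space and $q\ge p\ge1$. The following are equivalent:*

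(i) *$\varrho_p(F)>0$;*

(ii) *pseudo metric subregularity of order $p$ is stable under $C^{1,p}$ perturbation;*

(iii) *Hölder metric subregularity of order $q$ is stable under $C^{1,p}$ perturbation;*

(iv) *whenever $|f|_p=0$, $F+f$ is Hölder metrically subregular of some order, which may depend on $f$.*

*If $Y$ is Asplund, these statements are equivalent to $(0,0)\notin CrF(0,0,p)$.*

*If $p>1$, the properties in (ii) and (iii) both have radius $\varrho_p(F)$. If moreover $\varrho_p(F)<\infty$, there is a perturbation with $|f|_p=\varrho_p(F)$ such that $F+f$ is not Hölder metrically subregular of any order.*

*Proof.* Remark 3.1 applies to the gauges $t^{p-1}s$, $s^q$ and $\varphi_0(t,s):=e^{-1/s}$, where $\varphi_0(t,0):=0$. By Theorem 3.3, stability for each of them is equivalent to (i). Clearly (iii) implies (iv). Hölder metric subregularity of any order implies $\varphi_0$-subregularity, so (iv) implies (i). The remaining claims follow from Proposition 3.1 and from Theorem 3.2 applied to the three gauges. □

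For pseudo metric subregularity of any order, the radius can be expressed through regularity moduli. If $1\le q<p$, let $\gamma_{p,q}(F)$ be the supremum of all $c\ge0$ for which there are $\alpha,\delta>0$ with
$$\operatorname{reg}(F,x,y)\ge\alpha\|x\|^{q-1}\quad\forall(x,y)\in\operatorname{gph}F\cap H(c,\delta).\tag{4.1}$$

**Proposition 4.1.** *Let $X$ be Asplund, $p>1$, $q\ge1$ and $\varphi(t,s)=t^{q-1}s$.*

(i) *If $q\ge p$, then $\operatorname{rad}_{p,\varphi}(F)=\varrho_p(F)$.*

(ii) *If $q<p$ and $F$ is pseudo metrically subregular of order $q$, then $\operatorname{rad}_{p,\varphi}(F)=\gamma_{p,q}(F)$.*

*Proof.* Part (i) follows from Theorem 3.2 and Remark 3.1. For (ii), write $\gamma:=\gamma_{p,q}(F)$. Since $q<p$, (4.1) implies $\varrho\ge c$, so $\gamma\le\varrho$. By Theorem 3.2 it remains to prove that $w=\gamma$.

Suppose that (3.3) holds, and let $0\le c'<c$. Each $(x,y)\in\operatorname{gph}F\cap H(c',\delta)$ is interior to $H(c,\delta)$. If $\operatorname{reg}(F,x,y)<\tau^2\|x\|^{q-1}$, Lemma 3.3(i) would give a nearby point violating (3.3). Hence $w\le\gamma$.

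Conversely, let $0<c<c'<\gamma$, and let $\alpha$ be a constant in (4.1) for the width $c'$. Choose $N\in\mathbb N$ and $\eta\in(0,1/4)$ with $c+c'/N\le c'(1-2\eta)^p$. Let $(x,z)\in H(c,\delta)$, $t:=\|x\|$ and $\kappa:=2^{-q}\alpha t^{q-1}$. For small $\delta$ we have $c't^p/\kappa<\eta t$, and $\operatorname{reg}(F,u,y)\ge2\kappa$ at all points of the graph with $\|u-x\|<2\eta t$ and $p\|y\|\le(c+c'/N)t^p$. Lemma 3.1 with $\psi(s)=\kappa s$ then gives
$$d(u,F^{-1}(z'))\le\|y-z'\|/\kappa\tag{4.2}$$
whenever $y\in F(u)$, $p\|z'\|\le ct^p$, $p\|y-z'\|\le c't^p/N$ and $\|u-x\|+\|y-z'\|/\kappa<2\eta t$.

Put $e:=d(z,F(x))$. If $pe<c't^p/N$, then (4.2) gives $D(x,z)\le e/\kappa$. Otherwise $\|z\|\le Ne$, and (1.3) yields
$$d_0:=d(x,F^{-1}(0))\le\frac{(N+1)e}{\tau t^{q-1}}.$$
If $d_0\ge\eta t$, then $D(x,z)\le t\le d_0/\eta$. If $d_0<\eta t$, start from an almost nearest point of $F^{-1}(0)$ and apply (4.2) successively with $z'=jz/N$, $j=1,\dots,N$. This is allowed because $d_0+\|z\|/\kappa<2\eta t$, and it gives $D(x,z)\le d_0+Ne/\kappa$.

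In every case $t^{q-1}D(x,z)$ is at most a fixed multiple of $e$. Thus $w\ge c$, and so $w\ge\gamma$. □

The last theorem shows that Theorem 4.1 needs an assumption on $X$. It also shows that the limit critical set cannot replace $\varrho_p$ in Theorem 3.3 when $X$ is not Asplund.

**Theorem 4.2.** *Let $X$ be a Banach space that is not Asplund. There is a closed multifunction $F:X\rightrightarrows\mathbb R$ with $0\in F(0)$ such that:*

(i) *for every perturbation $f$, $F+f$ is Hölder metrically subregular of every order $q>1$;*

(ii) *$F$ is not pseudo metrically subregular of any order, and $\varrho_p(F)=0$ for all $p\ge1$;*

(iii) *$CrF(0,0,p)=\emptyset$ for all $p\ge1$.*

*Proof.* By [1, Theorem I.5.3], $X$ has an equivalent rough norm. This means that, for some $\varepsilon>0$,
$$\limsup_{h\to0}\frac{\|u+h\|+\|u-h\|-2\|u\|}{\|h\|}\ge\varepsilon\quad\forall u\in X.\tag{4.3}$$
The assertions are unaffected by renorming, so we use this norm. For $k\ge2$ put $t_k:=4^{-k}$, $a_k:=t_k^k$, $r_k:=a_k^k$ and $U_k:=\{x:|\|x\|-t_k|<r_k\}$. These shells have disjoint closures. Define
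$$F(x):=[a_k(t_k-\|x\|),+\infty)\ \text{ if }x\in U_k,\qquad F(x):=\mathbb R\ \text{ if }x\notin\textstyle\bigcup_kU_k.$$
The complement of the graph is open, so $F$ is closed.

(i) The set $S:=(F+f)^{-1}(0)$ contains every point outside the shells. Let $k$ be so large that $f$ is $C^1$ on $U_k$ and $k(q-1)\ge1$. Let $x\in U_k$ and $d:=d(x,S)>0$. Then $d\le r_k$, $B(x,d)\subset U_k$, and $G:=a_k(t_k-\|\cdot\|)+f$ is positive on $B(x,d)$.

Put $\lambda:=\varepsilon a_k/3$, and suppose that $G(x)<\lambda d'$ for some $d'<d$. Lemma 2.2 on $B[x,d']$ gives an interior point $u$ with $G(u\pm h)\ge G(u)-\lambda\|h\|$ for all small $h$. Adding these two inequalities and using the differentiability of $f$ gives
$$\|u+h\|+\|u-h\|-2\|u\|\le\tfrac23\varepsilon\|h\|+o(\|h\|),$$
contrary to (4.3). Hence $G(x)\ge\varepsilon a_kd/3$. Since $d^{q-1}\le a_k^{k(q-1)}\le a_k$, we obtain
$$d(0,(F+f)(x))=G(x)\ge\varepsilon d^q/3.$$

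(ii) If $\|x_k\|=t_k-r_k/2$, then $d(x_k,F^{-1}(0))=r_k/2$ and $d(0,F(x_k))=a_kr_k/2$. As $a_k/t_k^{p-1}\to0$ for every $p$, (1.3) fails for every order. Theorem 3.1(i) then forces $\varrho_p(F)=0$.

(iii) Suppose that $(u^*,-v^*)\in\hat N(\operatorname{gph}F,(x,y))$ with $v^*\ne0$. Then $y$ is an endpoint of $F(x)$, so $x\in U_k$ for some $k$ and $v^*>0$. Thus $u^*/v^*$ is a Fréchet subgradient of $-a_k\|\cdot\|$ at $x$, which contradicts (4.3). □

**Corollary 4.1.** *Let $X$ be separable and $p>1$. The following are equivalent:*

(i) *for every closed $F:X\rightrightarrows\mathbb R$ with $0\in F(0)$, Hölder metric subregularity of order $p$ is stable under $C^{1,p}$ perturbation if and only if pseudo metric subregularity of order $p$ is;*

(ii) *$X$ is Asplund.*

*Proof.* A separable Asplund space has separable dual and is therefore smooth, so Theorem 4.1 gives (ii)⇒(i). Theorem 4.2 gives the converse. □

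## 5 Concluding remarks

On a smooth domain and for $p>1$, the number $\varrho_p(F)$ is a sharp threshold. Every perturbation of smaller size preserves pseudo metric subregularity of order $p$. If $\varrho_p(F)$ is finite, one perturbation of exactly that size destroys all Hölder estimates. Passing to a weaker estimate therefore does not increase the radius, while passing to a stronger one can reduce it (Example 3.1).

The results have two restrictions. First, the radius formula assumes $p>1$. For $p=1$ we prove only the stability criterion; in finite dimensions the radius of metric subregularity for $C^1$ perturbations is then given by a different expression [2]. Second, for a nonseparable Asplund domain, Theorem 4.1 takes the existence of a Lipschitz $C^1$ bump as a hypothesis. Beyond the Asplund property, that hypothesis is used only in Lemma 2.4.

## References

1. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
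2. Dontchev, A.L., Gfrerer, H., Kruger, A.Y., Outrata, J.V.: The radius of metric subregularity. Set-Valued Var. Anal. **28**, 451–473 (2020)
3. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
4. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
5. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
6. Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. **22**, 79–115 (2014)
7. Gfrerer, H., Kruger, A.Y.: Radius theorems for subregularity in infinite dimensions. Comput. Optim. Appl. **86**, 1117–1158 (2023); arXiv:2206.10347
8. Gfrerer, H., Outrata, J.V.: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. **26**, 2160–2189 (2016)
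9. Kruger, A.Y.: Nonlinear metric subregularity. J. Optim. Theory Appl. **171**, 820–855 (2016)
10. Kuo, T.-C.: Characterizations of $v$-sufficiency of jets. Topology **11**, 115–131 (1972)
11. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
12. Mordukhovich, B.S., Ouyang, W.: Higher-order metric subregularity and its applications. J. Global Optim. **63**, 777–795 (2015)
13. Ngai, H.V., Tron, N.H., Théra, M.: Directional Hölder metric regularity. J. Optim. Theory Appl. **171**, 785–819 (2016)
14. Ngai, H.V., Tron, N.H., Vu, N.V., Théra, M.: Directional metric pseudo subregularity of set-valued mappings: a general model. Set-Valued Var. Anal. **28**, 61–87 (2020)
15. Zhang, B., Zhu, J.: Pseudo metric subregularity and its stability in Asplund spaces. Positivity **25**, 469–494 (2021)
16. Zheng, X.Y., Ng, K.F.: Perturbation analysis of metric subregularity for multifunctions. SIAM J. Optim. **31**, 2429–2454 (2021)
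17. Zheng, X.Y., Zhu, J.X.: Generalized metric subregularity and regularity with respect to an admissible function. SIAM J. Optim. **26**, 535–563 (2016)
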